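# Iterative Distribution Transfer Does Not Always Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative distribution transfer (IDT), which moves a source distribution toward a target by repeatedly matching one-dimensional marginals. IDT is known to converge when the target is the standard Gaussian, and whether it converges for every target density has been open since 2005. We show that it does not. From a Gaussian source, the iterates stay a fixed distance from any isotropic $\alpha$-stable target with $\alpha<2$, whatever directions are used. These targets have infinite variance. For finite-variance targets, we show that the $\chi^2$-divergence can be infinite at every step and that the number of steps can be exponential in the dimension. Finally, we prove that a damped version converges linearly between any two centered nondegenerate Gaussians, with polynomial iteration complexity.

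## I. Introduction

Distribution transfer, the task of mapping one probability distribution onto another, is a basic problem in machine learning. It arises in color and texture transfer [1], [2], [5], density estimation [6], [7], and generative modeling [8], [9]. On the real line it is solved by matching quantiles.

IDT, introduced by Pitié, Kokaram and Dahyot [1], [2], reduces the problem in $\mathbb R^d$ to this case. Each step selects an orthonormal basis and matches quantiles along each of its $d$ axes. A distribution is determined by its one-dimensional marginals, so the target is the only distribution that every step leaves fixed.

This suggests that IDT with random bases always reaches its target. Pitié et al. proved convergence for a standard Gaussian target and supported the general claim by experiment. Bonnotte [3] revisited their proof, and the general case remained open [3], [4]. The entropy argument for the standard Gaussian needs a target with independent coordinates in every basis. It therefore does not cover even an anisotropic Gaussian.

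Recently, Thurin, Boyer and Nadjahi [11] derived rates for a damped form of IDT from Łojasiewicz inequalities. For Gaussians, the constants in these inequalities depend on the smallest eigenvalue of the current covariance. To our knowledge, this eigenvalue has been controlled only for an isotropic target.

We address both questions through one observation. If all marginals of the source and the target are rescalings of a single law, then every step of IDT is a linear map. Stable laws have this property without being linear images of one another, which gives a counterexample. When the variance is finite, the same reduction gives a matrix iteration that we can analyze globally.

### A. Contributions

- **A counterexample to convergence.** In every dimension $d\ge2$, there is a smooth, positive, rotation-invariant target density that IDT never approaches from the standard Gaussian. This holds for every sequence of bases, and the total variation gap tends to one as $d$ grows.
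- **Limits under finite variance.** For Student targets with any number of degrees of freedom, the $\chi^2$-divergence is infinite at every step. For a smooth target within a factor two of the Gaussian density, IDT with random bases needs $e^{\Omega(d)}$ steps.
- **Linear convergence for anisotropic Gaussians.** Damped IDT converges linearly between centered nondegenerate Gaussians, in a number of steps polynomial in the dimension and the target's condition number. In the plane, no damping is needed.

The counterexample can have finite moments of any prescribed order below two, but its variance is infinite. We do not decide whether IDT converges weakly for all targets of finite variance.

### B. Notation

We write $|x|$ for the Euclidean norm and $\|x\|_\alpha=(\sum_j|x_j|^\alpha)^{1/\alpha}$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$, and $g\sim\gamma_d$. For $X\sim\mu$, the law of $\theta^TX$ is $\mu_\theta$. We use $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$ for the total variation distance, relative entropy and Wasserstein distance. Throughout, $d\ge2$.

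## II. Background

Section II-A defines the algorithm and its variants. Section II-B describes the objective that it optimizes for Gaussians, and Section II-C reviews earlier work.

### A. Problem Formulation

Let $\nu$ be the target and $\mu$ the current law. For a unit vector $\theta$ such that $\mu_\theta$ has no atoms, let $T_\theta$ be the nondecreasing map that sends $\mu_\theta$ to $\nu_\theta$. At step $k\ge0$, we choose an orthonormal basis $\theta_1,\dots,\theta_d$ and a step size $\eta_k\in[0,1]$. The next iterate $\mu_{k+1}$ is the image of $\mu_k$ under

$$x\mapsto(1-\eta_k)x+\eta_k\sum_{i=1}^dT_{\theta_i}(\theta_i^Tx)\,\theta_i. \tag{1}$$

IDT uses *full steps*, $\eta_k=1$. We call the iteration with general step sizes *damped IDT*.

Full steps are well defined when the source and target have densities. Indeed, $\mu_k$ is absolutely continuous with respect to the product of its marginals in the chosen basis. The map sends that product to the product of the $\nu_{\theta_i}$, so $\mu_{k+1}$ has a density. The same argument shows that if both densities are positive almost everywhere, so is the new one.

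More generally, a *slice update* is any map

$$x\mapsto x+\sum_{i=1}^mc_i\big(T_{\theta_i}(\theta_i^Tx)-\theta_i^Tx\big)\theta_i, \tag{2}$$

where the $c_i$ are real and the $\theta_i$ are unit vectors with $\mu_{\theta_i}$ atomless. This includes (1), single-direction updates, minibatches and greedily chosen directions.

We measure failure by the discrepancy on slabs,

$$\mathrm{disc}(\mu,\nu)=\sup_{|\theta|=1,\ t>0}\big|\mu\{|\theta^Tx|\le t\}-\nu\{|\theta^Tx|\le t\}\big|\le\mathrm{TV}(\mu,\nu).$$

### B. Connection to the Amplitude Loss

Let $\mu=N(0,UU^T)$ and $\nu=N(0,\Lambda)$. Their marginals along $\theta$ have standard deviations $|U^T\theta|$ and $|\Lambda^{1/2}\theta|$. The squared sliced Wasserstein distance, which averages $W_2^2(\mu_\theta,\nu_\theta)$ over the sphere, is therefore $2F(U)/d$, where

$$F(U)=\tfrac12\,\mathbb E\big(|U^Tg|-|\Lambda^{1/2}g|\big)^2. \tag{3}$$

This is the population amplitude loss for recovering $\Lambda$ from rank-one measurements [17], [18]. A step of (1) is a stochastic gradient step on $F$. The loss is nonconvex and has rank-deficient critical points, so a global analysis must keep the iterates away from singular matrices.

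### C. Related Work

**Gaussianization.** With a standard Gaussian target, IDT is also called Gaussianization [6], [7]. Its analysis splits relative entropy into a dependence term and marginal terms [2], [3], [6]. We use the same splitting for our exponential lower bound. Draxler et al. [12] showed that Gaussianization with random rotations needs $\Omega(d)$ steps.

**Damped slice matching.** Li and Moosmüller [10] proved almost sure convergence with decreasing steps, under compactness and critical-point assumptions on the trajectory. The work closest to our positive result is [11]. We allow any positive definite target covariance and make no assumption on the trajectory.

**Sliced Wasserstein flows.** The small-step limit of (1) is a gradient flow [3], [8], which converges for a standard Gaussian target [13]. Critical points other than the target are studied in [14], and smooth stable ones appear in [15]. At such a point only the average displacement over directions vanishes, so a full step of IDT can leave it. Our obstruction holds for every individual step.

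**Tails and hidden directions.** Lipschitz flows cannot turn light tails into heavy ones [16]. The failure here has a different cause, since the first step of IDT already produces the correct tails along its axes. Our exponential lower bound uses a target with a hidden non-Gaussian direction, a device familiar from statistical query lower bounds [20].

**Amplitude losses.** Our descent inequality is the majorization argument of de Leeuw [19]. In one estimate we smooth an amplitude by adding a multiple of the identity to the covariance, as in [17], [18].

## III. Method

Section III-A identifies the laws on which IDT is linear. Section III-B specifies the targets for our negative results, and Section III-C introduces the potential for our positive result.

### A. Laws with Marginals of One Type

Let $S$ be a symmetric real random variable without atoms. We say that $\mu$ has *type $S$* with scale function $\sigma_\mu\ge0$ if, for $X\sim\mu$ and every $\xi\in\mathbb R^d$, the variable $\xi^TX$ has the law of $\sigma_\mu(\xi)S$. Such laws were studied by Eaton [21].

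**Lemma 1.** *If $\mu$ and $\nu$ have type $S$, then every slice update agrees $\mu$-almost everywhere with a linear map, and the new law has type $S$.*

*Proof.* Put $\rho(\theta)=\sigma_\nu(\theta)/\sigma_\mu(\theta)$. The map $t\mapsto\rho(\theta)t$ is nondecreasing and sends $\mu_\theta$ to $\nu_\theta$, so it equals $T_\theta$ almost everywhere with respect to $\mu_\theta$. Hence (2) is multiplication by $D=I+\sum_ic_i(\rho(\theta_i)-1)\theta_i\theta_i^T$. The new scale function is $\xi\mapsto\sigma_\mu(D^T\xi)$. ∎

### B. Target Distributions

For $0<\alpha<2$, let $S_\alpha$ have characteristic function $e^{-|t|^\alpha}$. The laws of type $S_\alpha$ are the symmetric $\alpha$-stable laws. We use two of them:

- the isotropic law $\nu_\alpha$, with characteristic function $\exp(-|\xi|^\alpha)$ and scale function $|\xi|$;
- the law $\pi_\alpha$ of $d$ independent copies of $S_\alpha$, with scale function $\|\xi\|_\alpha$.

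Both have smooth positive densities and finite moments of all orders below $\alpha$ [22]. The law $\nu_1$ is the multivariate Cauchy distribution.

We also use the Student law with $\beta>0$ degrees of freedom, whose density is proportional to $(1+|x|^2/\beta)^{-(\beta+d)/2}$. Each of its marginals is the one-dimensional Student law, whose upper tail is asymptotic to a multiple of $t^{-\beta}$. Finally, $\nu_{\sin}$ is the law with density $1+\frac12\sin(\sqrt d\,x_1)$ with respect to $\gamma_d$.

### C. Potential Function

Suppose that $\mathbb ES^2=1$. A law of type $S$ with covariance $\Sigma$ then has scale function $(\xi^T\Sigma\xi)^{1/2}$. Write $\Sigma_k=U_kU_k^T$ for the covariance of $\mu_k$ and $\Lambda$ for that of $\nu$. By Lemma 1, iteration (1) becomes

$$U_{k+1}=U_k-\eta_k(I-R_k)U_k,\qquad R_k=\sum_{i=1}^d\sqrt{\frac{\theta_i^T\Lambda\theta_i}{\theta_i^T\Sigma_k\theta_i}}\;\theta_i\theta_i^T. \tag{4}$$

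We analyze it with the potential

$$V(U)=F(U)\,\det(UU^T)^{-\epsilon} \tag{5}$$

for a small $\epsilon>0$. Away from rank-deficient critical points, the first factor contracts. Near them, we show that the determinant grows, so the second factor contracts.

## IV. Theoretical Analysis

Section IV-A lists the assumptions and Section IV-B states the results. Sections IV-C to IV-E prove them, with two supporting proofs in Section IV-F.

### A. Assumptions

Each result says which of the following assumptions it uses.

**Assumption 1 (Gaussian source).** The source is $\mu_0=\gamma_d$, and the first step is a full step.

**Assumption 2 (Random bases).** The bases are independent and Haar distributed, and the step sizes are deterministic.

**Assumption 3 (Common type with finite variance).** The laws $\mu_0$ and $\nu$ have the same type $S$, with $\mathbb ES^2=1$, and have covariances $\Sigma_0,\Lambda\succ0$. The first step is a full step.

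Assumption 3 covers any two centered nondegenerate Gaussians, and any two uniform laws on centered ellipsoids. Under it, we write $\kappa_0$ for the condition number of $\Sigma_0$ and put

$$K=\operatorname{tr}\Lambda/\lambda_{\min}(\Lambda).$$

Thus $K\ge d$, and $K$ is at most $d$ times the condition number of $\Lambda$.

### B. Main Theorems

**Theorem 1.** *Let $0<\alpha<2$. Suppose that Assumption 1 holds or that $\mu_0=\pi_\alpha$, and let all remaining steps be arbitrary slice updates.*

*(a) If $\nu=\nu_\alpha$, then for every $k\ge1$,*

$$\mathrm{disc}(\mu_k,\nu)\ge\mathbb P\big(1/b<|S_\alpha|\le b\big)>0,\qquad b=d^{(2-\alpha)/(8\alpha)}.$$

*(b) If $\nu$ is a symmetric $\alpha$-stable law that is not the image of $\pi_\alpha$ under a $d\times d$ matrix, then no subsequence of $(\mu_k)$ converges weakly to $\nu$. This applies to $\nu_\alpha$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that all steps are full steps.*

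*(a) Let $\nu$ be a Student law. For every sequence of bases, every $k\ge1$ and every $q\ge d/(d-1)$,*

$$\int(d\nu/d\mu_k)^q\,d\mu_k=\infty.$$

*In particular, $\chi^2(\nu\|\mu_k)=\infty$.*

*(b) Let $\nu=\nu_{\sin}$. Under Assumption 2,*

$$\mathbb E\,\mathrm{TV}(\mu_k,\nu)\ge0.12-\sqrt{kd}\;e^{-d/8}.$$

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, and let $k\ge1$.*

*(a) There is an absolute constant $C$ such that, for all step sizes in $[0,1]$,*

$$\mathbb EW_2^2(\mu_k,\nu)\le8K^3\kappa_0\operatorname{tr}(\Lambda)\exp\Big(-\sum_{j=1}^{k-1}\big(K^{-C}\eta_j-6\eta_j^2\big)\Big).$$

*(b) If $d=2$ and all steps are full steps, then*

$$\mathbb EW_2^2(\mu_k,\nu)\le K^2\kappa_0\operatorname{tr}(\Lambda)\Big(1-\frac1{5K}\Big)^{k-1}.$$

**Size of the gap:** For the Cauchy target, the bound in Theorem 1(a) equals $\frac4\pi\arctan(d^{1/8})-1$. It exceeds $0.05$ for $d=2$ and $0.4$ for $d=256$. For each fixed $\alpha$, it tends to one as $d\to\infty$. Since the theorem holds for all directions, optimizing the directions as in [9] does not help.

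**Role of the second moment:** Among pairs of a common type, finite variance guarantees that damped IDT with small constant steps converges. No moment of order $p<2$ does, as Theorem 1 shows with $\mu_0=\pi_\alpha$ and $p<\alpha<2$.

**Iteration complexity:** With $\eta_j=K^{-C}/12$ for $j\ge1$, Theorem 3(a) gives $\mathbb EW_2^2\le\zeta\operatorname{tr}\Lambda$ after $K^{O(1)}\log(2\kappa_0/\zeta)$ steps, for any $\zeta\in(0,1)$. With $\eta_j=(j+1)^{-a}$ and $0<a<1$, the error decays as $\exp(-\Omega(k^{1-a}))$. We have not optimized $C$.

### C. Proof of Theorem 1

The proof has two steps. Every iterate is a linear image of $\pi_\alpha$, and no such image is close to $\nu_\alpha$. The second step is the classical lower bound on the Banach–Mazur distance between $\ell_\alpha^d$ and $\ell_2^d$, whose proof we include.

**Lemma 2.** *For every $d\times d$ matrix $A$, there is a unit vector $\theta$ with $\|A^T\theta\|_\alpha\le b^{-2}$ or $\|A^T\theta\|_\alpha\ge b^2$.*

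*Proof.* Otherwise, $b^{-2}|v|<\|A^Tv\|_\alpha<b^2|v|$ for all $v\ne0$. Then $A$ is invertible, and $v_j=A^{-T}e_j$ satisfies $|v_j|<b^2$. Averaging over signs gives a vector $v=\sum_j\pm v_j$ with $|v|^2\le\sum_j|v_j|^2<db^4$. All entries of $A^Tv$ are $\pm1$, so

$$d^{1/\alpha}=\|A^Tv\|_\alpha<b^4\sqrt d=d^{1/\alpha},$$

a contradiction. ∎

*Proof of Theorem 1.* Under Assumption 1, the coordinates of the source in the first basis are independent. The first step acts on each coordinate separately. The coordinates of $\mu_1$ in that basis are therefore independent, with the laws of $\sigma_\nu(\theta_i)S_\alpha$. Thus $\mu_1$ is a linear image of $\pi_\alpha$.

For either source, Lemma 1 now shows that each $\mu_k$ with $k\ge1$ is the image of $\pi_\alpha$ under a matrix $A_k$. Its scale function is $\|A_k^T\xi\|_\alpha$.

For (a), apply Lemma 2 to $A_k$. If $\|A_k^T\theta\|_\alpha\ge b^2$, the slab $\{|\theta^Tx|\le b\}$ has $\nu$-mass $\mathbb P(|S_\alpha|\le b)$ and $\mu_k$-mass at most $\mathbb P(|S_\alpha|\le1/b)$. If $\|A_k^T\theta\|_\alpha\le b^{-2}$, the slab $\{|\theta^Tx|\le1/b\}$ has $\nu$-mass $\mathbb P(|S_\alpha|\le1/b)$ and $\mu_k$-mass at least $\mathbb P(|S_\alpha|\le b)$. The difference is positive because $b>1$ and $S_\alpha$ has a positive density.

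For (b), suppose that a subsequence converges weakly to $\nu$. Its characteristic functions converge, so $\|A_k^T\xi\|_\alpha\to\sigma_\nu(\xi)$ along it for every $\xi$. Taking $\xi=e_1,\dots,e_d$ shows that these matrices are bounded. Any limit point $A$ satisfies $\sigma_\nu(\xi)=\|A^T\xi\|_\alpha$, so $\nu$ is the image of $\pi_\alpha$ under $A$. By Lemma 2, $\nu_\alpha$ is not such an image. ∎

### D. Proof of Theorem 2

For a Student target, the steps after the first are asymptotically linear at infinity. To show this we use a standard fact about power-law tails, proved in Section IV-F.

**Lemma 3.** *Let $Z$ have independent, identically distributed, symmetric coordinates with $\mathbb P(Z_1>t)\sim ct^{-\beta}$. Let $\varphi:\mathbb R^d\to\mathbb R$ be continuous with $\varphi(z)=w^Tz+o(|z|)$ as $|z|\to\infty$, where $w\ne0$. Then $\mathbb P(\varphi(Z)>t)\sim c\|w\|_\beta^\beta\,t^{-\beta}$.*

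*Proof of Theorem 2(a).* Let $Z$ have independent Student coordinates. We claim that for $k\ge1$, the iterate $\mu_k$ is the law of $\Phi_k(Z)$, where $\Phi_k$ is odd and continuous and

$$\Phi_k(z)=A_kz+o(|z|),\qquad A_k\text{ invertible}.$$

For $k=1$, independence of the Gaussian coordinates gives this with $\Phi_1$ an orthogonal map.

Assume the claim for $k$. The law $\mu_k$ is symmetric and has an almost everywhere positive density, so each $T_\theta$ is an odd increasing homeomorphism of $\mathbb R$. It satisfies

$$\mathbb P(Z_1>T_\theta(t))=\mathbb P(\theta^T\Phi_k(Z)>t).$$

Lemma 3 gives $T_\theta(t)=t/\|A_k^T\theta\|_\beta+o(|t|)$. The claim follows for $k+1$, with

$$A_{k+1}=\sum_i\|A_k^T\theta_i\|_\beta^{-1}\theta_i\theta_i^TA_k.$$

Now fix $k$ and let $B_r=A_k[r,2r]^d$. The map $A_k^{-1}\Phi_k$ is continuous and equals $z+o(|z|)$. For large $r$, the condition $\Phi_k(z)\in B_r$ therefore forces $z_j\ge r/2$ for every $j$. Hence $\mu_k(B_r)=O(r^{-d\beta})$. The formula for the Student density gives $\nu(B_r)=\Omega(r^{-\beta})$. By Jensen's inequality,

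$$\int_{B_r}\Big(\frac{d\nu}{d\mu_k}\Big)^qd\mu_k\ge\frac{\nu(B_r)^q}{\mu_k(B_r)^{q-1}}=\Omega\big(r^{\beta(q(d-1)-d)}\big)=\Omega(1).$$

The sets $B_r$ with $r=3,9,27,\dots$ are disjoint, so the full integral diverges. ∎

*Proof of Theorem 2(b).* Let $P$ and $P'$ be the products of the marginals of $\mu_k$ and of $\mu_{k+1}$ in the basis of step $k$. The step sends $\mu_k$ to $\mu_{k+1}$ and $P$ to $P'$. Since $\gamma_d$ is a product measure in this basis, the chain rule and the data processing inequality give

$$\begin{aligned}\mathrm{KL}(\mu_{k+1}\|\gamma_d)&=\mathrm{KL}(\mu_{k+1}\|P')+\textstyle\sum_i\mathrm{KL}(\nu_{\theta_i}\|\gamma_1)\\&\le\mathrm{KL}(\mu_k\|P)+\textstyle\sum_i\mathrm{KL}(\nu_{\theta_i}\|\gamma_1)\\&\le\mathrm{KL}(\mu_k\|\gamma_d)+\textstyle\sum_i\mathrm{KL}(\nu_{\theta_i}\|\gamma_1).\end{aligned}$$

Put $u=e_1^T\theta$. Given $\theta^Tg=t$, the coordinate $g_1$ has law $N(ut,1-u^2)$. Thus $\nu_\theta$ has density

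$$1+\tfrac12e^{-d(1-u^2)/2}\sin(\sqrt d\,ut)$$

with respect to $\gamma_1$. It follows that $\mathrm{KL}(\nu_\theta\|\gamma_1)\le\chi^2(\nu_\theta\|\gamma_1)\le\frac14e^{-d(1-u^2)}$.

For uniform $\theta$, the spherical cap bound $\mathbb P(u>s)\le e^{-ds^2/2}$, valid for $0\le s<1$ [23], gives $\mathbb P(u^2>1/2)\le2e^{-d/4}$. Hence $\mathbb E\,\mathrm{KL}(\nu_\theta\|\gamma_1)\le e^{-d/4}$ and

$$\mathbb E\,\mathrm{KL}(\mu_k\|\gamma_d)\le kd\,e^{-d/4}.$$

The inequalities of Pinsker and Jensen give $\mathbb E\,\mathrm{TV}(\mu_k,\gamma_d)\le\sqrt{kd}\,e^{-d/8}$. On the other hand,

$$\mathrm{TV}(\nu,\gamma_d)=\tfrac14\mathbb E|\sin(\sqrt d\,g_1)|\ge\tfrac14\mathbb E\sin^2(\sqrt d\,g_1)=\tfrac18(1-e^{-2d})>0.12.$$

The triangle inequality finishes the proof. ∎

### E. Proof of Theorem 3

Part (a) has three steps: a gradient inequality away from singular matrices, growth of the determinant near singular critical points, and contraction of the potential (5). Part (b) uses a separate identity that holds in the plane.

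Rescale so that $\operatorname{tr}\Lambda=1$ and $\lambda_{\min}(\Lambda)=1/K$. In (4) we have $\|R_kU_k\|^2=\operatorname{tr}\Lambda=1$. Since the first step is full, the triangle inequality gives $\operatorname{tr}\Sigma_k\le1$ for all $k\ge1$. Each step multiplies $U_k$ by a positive definite matrix, so $\Sigma_k\succ0$. Moreover,

$$\det\Sigma_1=\det\Sigma_0\prod_i\frac{\theta_i^T\Lambda\theta_i}{\theta_i^T\Sigma_0\theta_i}\ge(K\kappa_0)^{-d}. \tag{6}$$

If $Y\sim\nu$, then $\Sigma_k^{1/2}\Lambda^{-1/2}Y$ has the same marginals as $\mu_k$ and so has law $\mu_k$. The matrix $X=\Sigma_k^{1/2}-\Lambda^{1/2}$ solves $\Sigma_k^{1/2}X+X\Lambda^{1/2}=\Sigma_k-\Lambda$. Taking the inner product of this equation with $X$ gives $\|X\|\le\sqrt K\,\|\Sigma_k-\Lambda\|$. Therefore

$$W_2^2(\mu_k,\nu)\le\|X\|^2\le K\|\Sigma_k-\Lambda\|^2. \tag{7}$$

Now fix $\Sigma=UU^T\succ0$ with $\operatorname{tr}\Sigma\le1$, and define

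$$h=|U^Tg|,\quad y=|\Lambda^{1/2}g|,\quad\rho=y/h,\quad H=\mathbb E[\rho\,gg^T],\quad\Gamma=\|(I-H)U\|.$$

We have $h,y\le|g|$, $\rho\ge K^{-1/2}$ and $F=F(U)\le1$. The ratio $\rho$ depends only on the direction of $g$.

**Lemma 4.** *With $\Delta=\Sigma-\Lambda$, we have $\|\Delta\|^2\le8dF$ and $\Gamma^2\ge\lambda_{\min}(\Sigma)F/(2d)$.*

*Proof.* Since $h+y\le2|g|$, for uniform $\theta$ we have

$$2F\ge\frac d4\,\mathbb E(\theta^T\Delta\theta)^2=\frac{2\|\Delta\|^2+(\operatorname{tr}\Delta)^2}{4(d+2)}\ge\frac{\|\Delta\|^2}{4d}.$$

Next,

$$\langle I-H,\Delta\rangle=\mathbb E[(1-\rho)(h^2-y^2)]=\mathbb E[(1+\rho)(h-y)^2]\ge2F.$$

Cauchy–Schwarz gives $\|I-H\|^2\ge F/(2d)$. Finally, $\Gamma^2\ge\lambda_{\min}(\Sigma)\|I-H\|^2$. ∎

Lemma 4 degenerates near singular matrices. The next proposition, proved in Section IV-F, covers that region.

**Proposition 1.** *There are an absolute constant $C_0$ and numbers $s_*,\Gamma_*,\tau\in[K^{-C_0},1]$ and $M\in[1,K^{C_0}]$, depending only on $K$, with the following property. If $\lambda_{\min}(\Sigma)\le s_*$ and $\Gamma\le\Gamma_*$, then*

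$$\mathbb E\min(\rho,M)\ge1+\tau.$$

*Proof of Theorem 3(a).* Set

$$m=\min\Big\{\frac{s_*}{2d},\Gamma_*^2\Big\},\qquad\epsilon=\frac1{4d}\min\Big\{m,\frac1{M^2\sqrt K}\Big\}.$$

Consider one step $U'=U-\eta G$, where $G=(I-R)U$, and let $\Sigma'=U'U'^T$. If $F=0$, then $\Sigma=\Lambda$ and the iterate does not move. Assume that $F>0$. Each basis vector is uniform on the sphere, so

$$\mathbb EG=(I-H)U,\qquad\mathbb E\|G\|^2=2F,\qquad\Gamma^2\le2F.$$

*The loss.* We have $F(U')=\frac12\|U'\|^2-\mathbb E_g[y\,|U'^Tg|]+\frac12$. Substituting $|U'^Tg|\ge g^TU'U^Tg/h$ gives $F(U')\le FQ$, where

$$Q=1-\frac{\eta\langle(I-H)U,G\rangle}{F}+\frac{\eta^2\|G\|^2}{2F}.$$

In particular $Q\ge0$. The moment identities above give

$$\mathbb EQ=1-\eta\Gamma^2/F+\eta^2\le2,\qquad\mathbb E|Q-1|\le2\eta+\eta^2\le3\eta.$$

*The determinant.* Let $x_i=\eta(\min(\rho(\theta_i),M)-1)$. Then $|x_i|\le\eta M$ and $1+x_i\ge K^{-1/2}$, and

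$$\det\Sigma'\ge\det\Sigma\prod_i(1+x_i)^2.$$

Put $L=-2\epsilon\sum_ix_i$, so that $|L|\le\eta/2$. We use $-\log(1+x)\le-x+x^2/(1+x)$, followed by $e^u\le1+u+u^2$ for $|u|\le1$. This gives

$$(\det\Sigma'/\det\Sigma)^{-\epsilon}\le e^{L+\eta^2/2}\le1+L+\tfrac32\eta^2.$$

*The potential.* Multiplying the two bounds,

$$\begin{aligned}\frac{\mathbb EV(U')}{V(U)}&\le\mathbb EQ+\mathbb EL+\tfrac\eta2\,\mathbb E|Q-1|+\tfrac32\eta^2\,\mathbb EQ\\&\le1-\eta\Big[\frac{\Gamma^2}F+2\epsilon d\big(\mathbb E\min(\rho,M)-1\big)\Big]+6\eta^2.\end{aligned}$$

If $\lambda_{\min}(\Sigma)>s_*$ or $\Gamma>\Gamma_*$, then Lemma 4 and $F\le1$ give $\Gamma^2/F\ge m$. The bracket is then at least $m-2\epsilon d\ge m/2$. Otherwise, Proposition 1 shows that it is at least $2\epsilon d\tau$. Since $2\le d\le K$, both bounds are at least $K^{-C}$ for an absolute constant $C$. Hence

$$\mathbb EV(U')\le\exp(-K^{-C}\eta+6\eta^2)\,V(U).$$

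By (6) and $\epsilon d\le1$, we have $V(U_1)\le K\kappa_0$. By (7), Lemma 4 and $\det\Sigma_k\le1$, we have $W_2^2(\mu_k,\nu)\le8K^2V(U_k)$. Iterating the one-step bound proves the claim. ∎

*Proof of Theorem 3(b).* With full steps, $\operatorname{tr}\Sigma_k=1$ for $k\ge1$. For $\Sigma\succ0$ of trace one, define

$$\Psi(\Sigma)=\frac{\operatorname{tr}(\operatorname{adj}(\Sigma)\Lambda)}{\sqrt{\det\Sigma}}-2\sqrt{\det\Lambda}=\frac{(\sqrt{\det\Sigma}-\sqrt{\det\Lambda})^2+\|\Delta\|^2/2}{\sqrt{\det\Sigma}}.$$

The two expressions agree because $\Delta$ is traceless, so that

$$-\|\Delta\|^2/2=\det\Delta=\det\Sigma+\det\Lambda-\operatorname{tr}(\operatorname{adj}(\Sigma)\Lambda).$$

We have $\det\Sigma=\frac14-\frac12\|\Sigma-I/2\|^2$ with $\|\Sigma-I/2\|\le1/\sqrt2$, and likewise for $\Lambda$. Thus $|\det\Sigma-\det\Lambda|\le\|\Delta\|/\sqrt2$. Also $\det\Lambda\ge1/(2K)$, so $(\sqrt{\det\Sigma}-\sqrt{\det\Lambda})^2\le K\|\Delta\|^2$. Since $K\ge2$ and $\det\Sigma\le1/4$,

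$$\|\Delta\|^2\le\Psi(\Sigma)\le\frac{5K\|\Delta\|^2}{4\sqrt{\det\Sigma}}. \tag{8}$$

Write all matrices in the basis of the current step. Then

$$\operatorname{tr}(\operatorname{adj}(\Sigma)\Lambda)=\Sigma_{11}\Lambda_{22}+\Sigma_{22}\Lambda_{11}-2\Sigma_{12}\Lambda_{12},$$

and $\Sigma'=R\Sigma R$ with $R=\operatorname{diag}(\sqrt{\Lambda_{ii}/\Sigma_{ii}})$. Substitution gives

$$\Psi(\Sigma)-\Psi(\Sigma')=\frac{(\sqrt{\Sigma_{11}\Lambda_{22}}-\sqrt{\Sigma_{22}\Lambda_{11}})^2}{\sqrt{\det\Sigma}}\ge\frac{\Delta_{11}^2}{\sqrt{\det\Sigma}}.$$

The inequality holds because $\Sigma_{11}\Lambda_{22}-\Sigma_{22}\Lambda_{11}=\Delta_{11}$, while the two square roots sum to at most one by Cauchy–Schwarz.

For a random basis, $\mathbb E\Delta_{11}^2=\|\Delta\|^2/4$. With (8), this gives $\mathbb E\Psi(\Sigma')\le(1-\frac1{5K})\Psi(\Sigma)$. Finally, $\Psi(\Sigma_1)\le(\det\Sigma_1)^{-1/2}\le K\kappa_0$ by (6). The claim follows from (7) and (8). ∎

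### F. Supplemental Proofs

#### 1) Proof of Lemma 3

First let $Y_1,\dots,Y_d$ be independent with $t^\beta\mathbb P(Y_j>t)\to c_j\in[0,\infty)$. We show that

$$t^\beta\,\mathbb P\Big(\sum_jY_j>t\Big)\to\sum_jc_j. \tag{9}$$

Fix $\zeta\in(0,1)$. If the sum exceeds $t$, then either some $Y_j$ exceeds $(1-\zeta)t$, or two of the variables exceed $\zeta t/d$. The second event has probability $O(t^{-2\beta})$. Conversely, the sum exceeds $t$ on each of the disjoint events

$$\{Y_j>(1+\zeta)t,\ |Y_i|\le\zeta t/d\text{ for all }i\ne j\}.$$

Letting $t\to\infty$ and then $\zeta\to0$ proves (9).

For each $\zeta>0$ there is a constant $C_\zeta$ with $|\varphi(z)-w^Tz|\le\zeta\|z\|_1+C_\zeta$. Up to this additive constant, $\varphi(Z)$ lies between the two sums with terms $Y_j=w_jZ_j\pm\zeta|Z_j|$. For these terms,

$$c_j=c\big[(w_j\pm\zeta)_+^\beta+(-w_j\pm\zeta)_+^\beta\big].$$

Apply (9) to both sums and let $\zeta\to0$. ∎

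#### 2) Proof of Proposition 1

Work in an eigenbasis of $\Sigma$, with eigenvalues $s_1\ge\dots\ge s_d>0$. Let $\delta=c_1K^{-5}$, where $c_1\le1$ is a small absolute constant chosen below. We treat matrices near rank one separately.

**Case 1: $s_2\le\delta$.** Consider the smoothed ratio

$$\rho_\delta=\frac{y}{\sqrt{h^2+\delta|g|^2}}\le\min(\rho,\delta^{-1/2}).$$

Since $h^2\le g_1^2+\delta|g|^2$,

$$2\,\mathbb E\log\rho_\delta\ge\mathbb E\log y^2-\mathbb E\log g_1^2-\mathbb E\log\big(1+2\delta|g|^2/g_1^2\big). \tag{10}$$

The matrix $\Lambda$ is a convex combination of $I/d$, with weight $d/K$, and of rank-one projections. The matrix $I/d$ is the average of the matrices $(e_ie_i^T+e_je_j^T)/2$ over $i<j$. Polar coordinates give

$$\mathbb E\log\frac{g_1^2+g_2^2}2=\mathbb E\log g_1^2+\log2.$$

By concavity of the logarithm, $\mathbb E\log y^2-\mathbb E\log g_1^2\ge(d/K)\log2\ge1/K$.

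Next, $\log(1+x)\le4x^{1/4}$ for $x\ge0$. By Hölder's inequality, the last expectation in (10) is at most

$$4(2\delta)^{1/4}(\mathbb E|g|^2)^{1/4}(\mathbb E|g_1|^{-2/3})^{3/4}.$$

Since $d\le K$, this is at most $1/(2K)$ for a small enough $c_1$. Therefore

$$\mathbb E\min(\rho,\delta^{-1/2})\ge\mathbb E\rho_\delta\ge1+\mathbb E\log\rho_\delta\ge1+\frac1{4K}. \tag{11}$$

**Case 2: $s_2>\delta$.** Put $r^2=g_1^2+g_2^2$ and $g'=(g_3,\dots,g_d)$. Then $h^2\ge\delta r^2$ and $(|g|/r)^{3/2}\le1+|g'|^{3/2}r^{-3/2}$. The variables $r$ and $g'$ are independent, and $\mathbb Er^{-3/2}<\infty$. Hence, for an absolute constant $C_2\ge1$,

$$\mathbb E(|g|/h)^{3/2}\le B:=C_2(K/\delta)^{3/4}. \tag{12}$$

The function $\rho$ is smooth away from the origin and homogeneous of degree zero. Gaussian integration by parts in $g_j$ gives

$$H_{jj}=\mathbb E\rho+a_j-b_j,\qquad a_j=\mathbb E\frac{g_j\,\partial_jy}{h},\qquad b_j=\mathbb E\Big[\rho\,\frac{s_jg_j^2}{h^2}\Big]. \tag{13}$$

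By Euler's identity, $\sum_ja_j=\mathbb E\rho=\sum_jb_j$.

*Lower bound for $a_j$.* We have

$$\partial_j^2y=\frac{\Lambda_{jj}y^2-(\Lambda g)_j^2}{y^3}\ge\frac{|g|^2-g_j^2}{K^2|g|^3},$$

because the numerator is the Gram determinant of $e_j$ and $g$ in the inner product defined by $\Lambda\succeq I/K$.

Let $\bar g$ be $g$ with the sign of $g_j$ reversed. On the segment from $\bar g$ to $g$, the norm is at most $|g|$ and the other coordinates are fixed. The same lower bound on $\partial_j^2y$ therefore holds along the segment. Since $h(\bar g)=h(g)\le|g|$,

$$a_j=\mathbb E\frac{g_j\big(\partial_jy(g)-\partial_jy(\bar g)\big)}{2h}\ge\mathbb E\frac{g_j^2(|g|^2-g_j^2)}{K^2|g|^4}=\frac{d-1}{K^2d(d+2)}\ge a:=\frac1{4K^3}.$$

*Upper bound for $b_j$.* The quantity $s_jg_j^2/h^2$ lies in $[0,1]$, so it is at most its fourth root. With $\rho\le|g|/h$ and (12), this gives $b_j\le Bs_j^{1/4}$.

*Conclusion.* Define

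$$s_*=\Big(\frac a{2B}\Big)^4,\quad\Gamma_*=\frac{a\sqrt{s_*}}{8K},\quad M=\max\Big\{\delta^{-1/2},\Big(\frac{8KB}a\Big)^2\Big\},\quad\tau=\frac a{4K}.$$

These numbers satisfy the stated polynomial bounds, and (11) proves the proposition in Case 1.

In Case 2, the hypothesis $s_d\le s_*$ gives $b_d\le a/2$, so $a_d-b_d\ge a/2$. The differences $a_j-b_j$ sum to zero, so some index $j$ has $b_j-a_j\ge a/(2K)$. For this index $b_j>a$, which forces $s_j>s_*$. Since $\sqrt{s_j}\,|1-H_{jj}|\le\Gamma\le\Gamma_*$, identity (13) gives

$$\mathbb E\rho=H_{jj}+b_j-a_j\ge1-\frac a{8K}+\frac a{2K}.$$

By (12), truncation at $M$ costs at most $\mathbb E\rho^{3/2}/\sqrt M\le B/\sqrt M\le a/(8K)$. Thus $\mathbb E\min(\rho,M)\ge1+\tau$. ∎

## V. Conclusion

IDT does not converge for every target density. For a stable target and a Gaussian source, all steps after the first are linear, and no choice of directions can correct the dependence between coordinates. With finite variance, convergence can still fail in $\chi^2$-divergence or take exponentially many steps in total variation. For Gaussian pairs, and for other finite-variance pairs of a common type, the damped iteration converges linearly with polynomial complexity.

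Two questions remain. The first is whether IDT with random bases converges weakly for all source and target densities of finite variance. The second is whether Theorem 3(b), which needs no damping, extends to $d\ge3$.

## References

[1] F. Pitié, A. Kokaram and R. Dahyot. N-dimensional probability density function transfer and its application to color transfer. *ICCV*, 2005.

[2] F. Pitié, A. Kokaram and R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 107, 2007.

[3] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[4] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[5] J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

[6] S. Chen and R. Gopinath. Gaussianization. *NeurIPS*, 2000.

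[7] V. Laparra, G. Camps-Valls and J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Transactions on Neural Networks*, 22, 2011.

[8] A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus and F.-R. Stöter. Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*, 2019.

[9] B. Dai and U. Seljak. Sliced iterative normalizing flows. *ICML*, 2021.

[10] S. Li and C. Moosmüller. Measure transfer via stochastic slicing and matching. arXiv preprint, 2023.

[11] G. Thurin, C. Boyer and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.

[12] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr and U. Köthe. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.

[13] G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM Journal on Imaging Sciences*, 18, 2025.

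[14] C. Vauthier, A. Korba and Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. *ICML*, 2025.

[15] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

[16] P. Jaini, I. Kobyzev, Y. Yu and M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.

[17] T. Maunu, T. Le Gouic and P. Rigollet. Bures-Wasserstein barycenters and low-rank matrix recovery. *AISTATS*, 2023.

[18] T. Maunu and G. Abreu. A smoothing Newton method for rank-one matrix recovery. arXiv:2507.23017, 2025.

[19] J. de Leeuw. Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*, North-Holland, 1977.

[20] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

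[21] M. L. Eaton. On the projections of isotropic distributions. *Annals of Statistics*, 9, 1981.

[22] G. Samorodnitsky and M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[23] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
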